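\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gi}{{\Gamma^{-1}}}
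\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\sffamily Parallel Random Block-Coordinate Forward-Backward Algorithm
under Local Error Bounds:\\ Exact Exponents of Convergence in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the parallel random block-coordinate forward-backward algorithm on convex
problems that satisfy an error bound on sublevel sets. The stepsizes obey
$\gamma_i\nu_i\le\delta<2$, where the $\nu_i$'s come from an expected separable
overapproximation. Salzo and Villa proved linear convergence in expectation when
ascent steps are ruled out or rejected. We show that otherwise the rate can be only
polynomial, and we compute its exponent. If $L\ge30$ bounds the Lipschitz constant of
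the gradient in the metric of the stepsizes, the expected objective gap is at most
$n^{1-\kappa+o(1)}$, where $\kappa>2$ solves $(L-1)^\kappa=1+\kappa L(L/\delta-1)$.
For every such $\delta$ and $L$, Lasso problems with one equation show that this
exponent is optimal. For an individual Lasso problem, under two nondegeneracy
conditions on the matrix and the sampling, linear convergence in expectation from all
starting points is equivalent to an almost sure descent lemma. When this lemma fails,
and a certain component of the initial residual is large compared with the
regularization parameter, we identify the exact exponent through a product of random
matrices.
\end{abstract}

\section{Introduction and problem setting}

Parallel coordinate methods owe their efficiency to stepsizes which decrease the
objective only on average \cite{Ric16,Sal22,Tap18}. Error bounds, which yield linear
rates without strong convexity, often hold only on sublevel sets \cite{Bol17,Dru18}.
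The two are hard to combine, since a method that descends on average may leave every
sublevel set with positive probability. This paper determines the effect of such
excursions on the rate of convergence.

We adopt the setting of Salzo and Villa \cite{Sal22}. The problem is
\begin{equation}\label{eq:problem}
\underset{x\in H}{\text{minimize}}\ \ F(x)=f(x)+h(x),\qquad h(x)=\sum_{i=1}^m h_i(x_i),
\end{equation}
where $H=\bigoplus_{i=1}^m H_i$, the $H_i$'s are separable real Hilbert spaces, and
\begin{enumerate}[{\rm H1}]
\item $f\colon H\to\R$ is convex and differentiable;
\item each $h_i\colon H_i\to\left]-\infty,+\infty\right]$ is proper, convex, and lower
semicontinuous;
\item the sampling $\eps$ is a random vector in $\{0,1\}^m\setminus\{0\}$ and
$\pp_i:=\PP(\eps_i=1)>0$ for all $i$.
\end{enumerate}

\begin{algorithm}\label{algo}
Fix $x^0\in\dom h$ and stepsizes $\gamma_i>0$, and let $\eps^0,\eps^1,\dots$ be
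independent copies of $\eps$. For $n\in\N$ and $i=1,\dots,m$, set
\[
x_i^{n+1}=x_i^n+\eps_i^n\big(\prox_{\gamma_ih_i}(x_i^n-\gamma_i\nabla_if(x^n))-x_i^n\big).
\]
\end{algorithm}

Write $B_x(v)=f(x+v)-f(x)-\ip{\nabla f(x),v}$ and $\eps\odot v=(\eps_iv_i)_{1\le i\le m}$.
The analysis in \cite{Sal22} distinguishes two smoothness conditions, with parameters
$\nu_i>0$:
\begin{enumerate}[{\rm S1}]
\item $(\forall\,x,v\in H)\quad
\EE[B_x(\eps\odot v)]\le\frac12\sum_{i=1}^m\pp_i\nu_i\norm{v_i}^2$;
\item $(\forall\,x,v\in H)\quad
B_x(\eps\odot v)\le\frac12\sum_{i=1}^m\eps_i\nu_i\norm{v_i}^2\quad\PP$-a.s.
\end{enumerate}
The first is the expected separable overapproximation of \cite{Ric16}. The second makes
every step a descent step, but it may require much larger $\nu_i$'s.
\emph{Throughout the paper we assume} H1--H3, S1, $S_*:=\argmin F\neq\varnothing$, and
\begin{equation}\label{eq:steps}
\gamma_i\nu_i\le\delta<2\qquad(i=1,\dots,m).
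\end{equation}
We set $F_*=\min F$, and we denote by $L$ any number such that
\begin{equation}\label{eq:L}
(\forall\,x,v\in H)\qquad B_x(v)\le\frac L2\sum_{i=1}^m\frac{\norm{v_i}^2}{\gamma_i}.
\end{equation}
Every $L\ge\delta/\pp_{\min}$ is admissible, where $\pp_{\min}=\min_i\pp_i$
(Lemma~\ref{lem:basic}). The local error bound that we consider is the quadratic growth
condition
\begin{enumerate}[label={\rm QG}]
\item there exist $r_0,C_1>0$ such that $\dist^2(x,S_*)\le C_1(F(x)-F_*)$ whenever
$F(x)-F_*\le r_0$.
\end{enumerate}
It is equivalent to the Luo--Tseng error bound on sublevel sets \cite{Dru18}, and every
Lasso problem satisfies it \cite{Bol17}.

By \cite[Theorem~4.9]{Sal22}, $\EE[F(x^n)]-F_*=o(1/n)$. The rate is linear if the error
bound holds, with one constant, on a set containing all the iterates
\cite[Theorem~4.16]{Sal22}. Under QG this is arranged either by using the shorter steps
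of S2 or by rejecting the steps that increase $F$
\cite[Remark~4.18 and Theorem~4.19]{Sal22}. We ask what QG gives for
Algorithm~\ref{algo} itself, with the stepsizes of S1.

\subsection{Main contributions and comparison to previous work}

For $\delta\in\left]0,2\right[$ and $L>2$, let $\kappa_*=\kappa_*(\delta,L)$ be the
solution in $\left]2,+\infty\right[$ of
\begin{equation}\label{eq:kappa}
\frac{(L-1)^{\kappa}-1}{\kappa}=\frac{L(L-\delta)}{\delta}.
\end{equation}
It exists and is unique, because the left hand side increases strictly to $+\infty$ and
is smaller than the right hand side at $\kappa=2$. Our results are the following.
\begin{itemize}
\item If QG holds and \eqref{eq:L} holds with $L\ge30$, then
$\EE[F(x^n)]-F_*\le n^{1-\kappa_*+o(1)}$. No smaller exponent is valid on this class,
even for Lasso problems with one equation and a unique solution. See
Theorems~\ref{thm:upper} and~\ref{thm:sharp}.
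\item Consider a Lasso problem in which each column of the matrix is a linear
combination of the others, and a sampling whose values span $\R^m$. Convergence in
expectation is linear from every starting point if and only if S2 holds with the
parameters $2/\gamma_i$. Otherwise $\EE[F(x^n)]-F_*=n^{1-\kappa+o(1)}$ whenever a certain
component of the initial residual is large compared with the regularization parameter.
Here $\kappa$ depends only on the matrix, the stepsizes, and the sampling. See
Theorem~\ref{thm:lasso}.
\item If QG holds and $F$ is Lipschitz continuous on its domain, S1 suffices for linear
convergence in expectation. See Proposition~\ref{p:lipschitz}.
\end{itemize}

These results relate to the literature as follows.
1) The linear rates in \cite{Nec16,Sal22,Tra22} need an \emph{error bound along the whole
trajectory}. We show that a local error bound cannot replace this hypothesis, and we find
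the best polynomial exponent that survives. It improves on $o(1/n)$, but by an amount
which vanishes as $L\to+\infty$.
2) The \emph{monotonicity test} of \cite{Ric16} was shown in \cite{Tap18} to be
unnecessary for the convex and strongly convex rates in expectation. By contrast, it
cannot be removed from \cite[Theorem~4.19]{Sal22}. The same obstacle is noted for
restarted accelerated methods in \cite[Remark~3]{Fer20}, and the role of rates in
expectation under local error bounds is questioned in \cite[Section~5.2.5]{Yan26}.
3) The exponent $\kappa$ of a Lasso problem is \emph{Kesten's exponent} \cite{Kes73}.
In \cite{Gur20,Hod20} it describes the heavy tails of the stationary law of stochastic
gradient methods. Here the noise vanishes at the solutions and almost every run converges
linearly (Remark~\ref{rmk:as}), so the exponent appears in the rate of the mean instead.
4) The passage from moments to rates uses an inequality of Garsia \cite{Gar73} and a
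concave change of Lyapunov function, as in the theory of subgeometric ergodicity
\cite{Dou04}. The main new tool is a \emph{sharp moment inequality}: for $L\ge30$, the
sequence $(F(x^n)-F_*)^{\kappa_*/2}$ is a supermartingale (Proposition~\ref{p:moment}).

Section~\ref{sec:notation} collects the background. Section~\ref{sec:analysis} proves the
general upper bounds, Section~\ref{sec:lasso} treats the Lasso, and
Section~\ref{sec:sharp} establishes optimality. Two proofs are deferred to
Appendix~\ref{sec:app}.

\section{Notation and background}\label{sec:notation}

\paragraph{Notation.}
We set $\Gamma=\bigoplus_i\gamma_i\mathrm{Id}_i$ and
$W=\bigoplus_i(\gamma_i\pp_i)^{-1}\mathrm{Id}_i$, and we write $\ip{x,y}_W=\ip{Wx,y}$,
with the corresponding norm and distance. The same notation is used for $\Gi$.
For $x\in\dom F$ we define
\[
G(x)=F(x)-F_*,\qquad
d(x)=\big(\prox_{\gamma_ih_i}(x_i-\gamma_i\nabla_if(x))-x_i\big)_{1\le i\le m},\qquad
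x^+=x+\eps\odot d(x),
\]
and $G_n=G(x^n)$. Conditional expectation given $\eps^0,\dots,\eps^{n-1}$ is denoted by
$\EE_n$. Each $x^n$ takes finitely many values, all in $\dom F$. The letters $c$ and $C$
denote positive constants which may change from line to line. They never depend on the
iteration counter or on the current iterate.

\begin{fact}[{\cite[Propositions~4.5 and~4.6 and their proofs]{Sal22}}]\label{f:SV}
Set $b_0=(2/\pp_{\min})\max\{1,(2-\delta)^{-1}\}$. For every $x\in\dom F$ and $z\in S_*$,
\begin{align*}
G(x)-\EE[G(x^+)]&\ge\tfrac12\pp_{\min}(2-\delta)\norm{d(x)}_\Gi^2,\\
\EE\norm{x^+-z}_W^2&\le\norm{x-z}_W^2-2G(x)+b_0\big(G(x)-\EE[G(x^+)]\big).
\end{align*}
\end{fact}

Set $V(x)=\dist_W^2(x,S_*)+b_0G(x)$ and $V_n=V(x^n)$. Taking for $z$ the $W$-projection
of $x$ onto $S_*$, we obtain
\begin{equation}\label{eq:V}
\EE_nV_{n+1}\le V_n-2G_n,\qquad\text{and hence}\qquad 2\sum_{k\ge n}\EE G_k\le\EE V_n.
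\end{equation}

\begin{fact}\label{f:mart}
Let $q>1$. The following hold.
\begin{enumerate}[{\rm(i)}]
\item\label{f:ville} {\rm(Ville)} A nonnegative supermartingale satisfies
$\PP(\sup_nX_n>t)\le\EE X_0/t$ for all $t>0$.
\item\label{f:bdg} {\rm(Burkholder \cite{Bur73})} Martingale differences $(\mu_k)$ satisfy
$\norm{\max_{n\le N}\abs{\sum_{k<n}\mu_k}}_{L^q}
\le C_q\norm{(\sum_{k<N}\mu_k^2)^{1/2}}_{L^q}$, where $C_q$ depends only on $q$.
\item\label{f:garsia} {\rm(Garsia \cite{Gar73})} Let $a_n,X_n\ge0$ be functions of
$\eps^0,\dots,\eps^{n-1}$ such that $\EE_nX_{n+1}\le X_n-a_n$ for all $n$. Then
$\norm{\sum_{n\le N}a_n}_{L^q}\le q\norm{\max_{n\le N}X_n}_{L^q}$.
\end{enumerate}
\end{fact}

A proof of \ref{f:garsia} in this form is recalled in Appendix~\ref{sec:app}. The next
lemma gathers standard estimates. For item \ref{l:growth}, compare
\cite[Proposition~1]{Fer20}. Item \ref{l:S2} is essentially \cite[Theorem~4.16]{Sal22}.

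\begin{lemma}\label{lem:basic}
Let $x\in\dom F$ and $d=d(x)$. The following hold.
\begin{enumerate}[{\rm(i)}]
\item\label{l:model} If $v=t\odot d$ with $t\in[0,1]^m$, then
\begin{equation}\label{eq:model}
0\le G(x+v)\le G(x)-\ip{d,v}_\Gi+B_x(v).
\end{equation}
\item\label{l:L} Inequality \eqref{eq:L} holds with $L=\delta/\pp_{\min}$. If it holds
with some $L\ge1$, then
\[
\norm d_\Gi^2\le2L\big(G(x)-G(x+d/L)\big)\le2LG(x).
\]
\item\label{l:growth} Under {\rm QG}, $V\le C(G+G^2)$ and $G\ge c\min\{V,\sqrt V\}$ on
$\dom F$.
\item\label{l:S2} If {\rm QG} holds and {\rm S2} holds with the parameters $2/\gamma_i$,
then $\EE V_n\to0$ linearly.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:model}: Since $-d_i/\gamma_i-\nabla_if(x)\in\partial h_i(x_i+d_i)$ and $h_i$ is
convex,
\[
h_i(x_i+t_id_i)-h_i(x_i)\le t_i\big(h_i(x_i+d_i)-h_i(x_i)\big)
\le-t_i\big(\ip{\nabla_if(x),d_i}+\norm{d_i}^2/\gamma_i\big).
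\]
Summing over $i$ gives \eqref{eq:model}.

\ref{l:L}: Let $\tilde v=(v_i/\pp_i)_i$. Jensen's inequality and S1 give
$B_x(v)\le\EE[B_x(\eps\odot\tilde v)]\le\frac12\sum_i\nu_i\norm{v_i}^2/\pp_i$.
For the second claim take $v=d/L$ in \eqref{eq:model}.

\ref{l:growth}: Suppose that $G(x)>r_0$. Let $z$ be the projection of $x$ onto $S_*$, and
set $t=r_0/G(x)$ and $y=z+t(x-z)$. Then $G(y)\le r_0$ and $\dist(y,S_*)=t\dist(x,S_*)$,
so $\dist^2(x,S_*)\le C_1G(x)^2/r_0$. Together with QG, this proves the first inequality,
which implies the second.

\ref{l:S2}: By \eqref{eq:model} with $t=\eps$, we have $G_n\le G_0$ a.s. Hence
$V_n\le CG_n$ by \ref{l:growth}, and \eqref{eq:V} gives $\EE V_{n+1}\le(1-c)\EE V_n$.
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

\subsection{From moments to rates}

We first show that, under QG, a rate follows from the integrability of the largest
objective value met during the run.

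\begin{theorem}\label{thm:principle}
Let $s>2$ and $z\in S_*$. The following hold.
\begin{enumerate}[{\rm(i)}]
\item\label{pr:i} There exists $C>0$ such that, for every $N\in\N$,
\[
\Big\lVert\max_{n\le N}\norm{x^n-z}_W^2\Big\rVert_{L^{s/2}}
\le C\Big(1+\Big\lVert\max_{n\le N}G_n\Big\rVert_{L^{s/2}}\Big).
\]
\item\label{pr:ii} Suppose that {\rm QG} holds and that $\sup_nG_n\in L^{s/2}$. Then, for
every $t\in[1,2]$,
\[
\EE G_n=O\big(n^{1-s}(\log n)^{s-2}\big),\qquad
\EE[\dist^t(x^n,S_*)]=O\big((\log n/n)^{s-t}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{pr:i}: Set $q=s/2$, $\rho_n=\norm{x^n-z}_W$, $R=\max_{n\le N}\rho_n$,
$a_n=G_n-\EE_nG_{n+1}\ge0$, and $\Sigma=\sum_{n\le N}a_n$.
Fact~\ref{f:mart}\ref{f:garsia} gives
$\norm\Sigma_{L^q}\le q\norm{\max_{n\le N}G_n}_{L^q}$.
Let $\mu_n=\rho_{n+1}^2-\EE_n\rho_{n+1}^2$. By Fact~\ref{f:SV},
\[
\rho_{n+1}^2\le\rho_n^2+b_0a_n+\mu_n,\qquad
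\abs{\rho_{n+1}-\rho_n}\le\norm{d(x^n)}_W\le C\sqrt{a_n}.
\]
The second bound yields $\abs{\mu_n}\le C(\rho_n\sqrt{a_n}+a_n)$, so
$(\sum_{n<N}\mu_n^2)^{1/2}\le C(R\sqrt\Sigma+\Sigma)$. Summing the first bound, and using
Fact~\ref{f:mart}\ref{f:bdg} and the Cauchy--Schwarz inequality, we get
\[
\norm{R^2}_{L^q}\le\rho_0^2+C\norm\Sigma_{L^q}
+C\norm{R^2}_{L^q}^{1/2}\norm\Sigma_{L^q}^{1/2}.
\]
All terms are finite, and therefore $\norm{R^2}_{L^q}\le2\rho_0^2+C\norm\Sigma_{L^q}$.

\ref{pr:ii}: By \ref{pr:i}, $Y:=\sup_n\sqrt{V_n}\in L^s$. For $\eta\in\left]0,1\right]$ set
$\psi(v)=\log(1+v/\eta)+\sqrt v$. This function is concave and increasing on $\R_+$, and
\[
0\le\psi(v)\le\log(1/\eta)+2\sqrt v,\qquad
\psi'(v)\ge\frac1{2\min\{v,\sqrt v\}}\quad\text{if }v\ge\eta.
\]
If $V_k=0$, then $V_{k+1}=0$. If $V_k>0$, then \eqref{eq:V} gives
$\EE_k\psi(V_{k+1})\le\psi(V_k)-2\psi'(V_k)G_k$. Thus, by
Lemma~\ref{lem:basic}\ref{l:growth},
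\[
\EE_k\psi(V_{k+1})\le\psi(V_k)-c\,\mathbf 1_{\{V_k\ge\eta\}},
\]
with $c$ independent of $\eta$. By Fact~\ref{f:mart}\ref{f:garsia}, the number $T$ of
indices $k$ with $V_k\ge\eta$ satisfies
$\norm T_{L^s}\le C(\log(1/\eta)+\norm Y_{L^s})$.

Now let $n\ge2$, $\eta=n^{-2s}$, and $\Omega_n=\{V_k\ge\eta\text{ for all }k\le n\}$.
Since $T>n$ on $\Omega_n$, Markov's inequality gives $\PP(\Omega_n)\le C(\log n/n)^s$.
Conditioning on the first $k\le n$ with $V_k<\eta$, we derive from \eqref{eq:V} that
$\EE[V_n\mathbf 1_{\Omega_n^c}]\le\eta$. Hence, by the inequalities of Jensen and H\"older,
\[
\EE V_n^{t/2}\le\eta^{t/2}+\norm Y_{L^s}^t\,\PP(\Omega_n)^{1-t/s}\le C(\log n/n)^{s-t}.
\]
This proves the second estimate. Since $(\EE G_k)_{k\in\N}$ is decreasing, \eqref{eq:V}
gives $2n\,\EE G_{2n}\le\EE V_n$, and the first estimate follows from the case $t=2$.
\end{proof}

\subsection{The rate under a local error bound}

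Fact~\ref{f:SV} says that $(G_n)_{n\in\N}$ is a supermartingale. The next result extends
this to a higher power. It needs no error bound.

\begin{proposition}\label{p:moment}
Suppose that \eqref{eq:L} holds with $L\ge30$ and set $q=\kappa_*(\delta,L)/2$. Then
\[
(\forall\,x\in\dom F)\qquad\EE[G(x^+)^q]\le G(x)^q.
\]
\end{proposition}

\begin{proof}
Let $d=d(x)$. If $G(x)=0$, then $d=0$ and there is nothing to prove. Otherwise set
\[
\theta=\frac{\norm d_\Gi^2}{2LG(x)},\qquad
D=\frac{\norm{\eps\odot d}_\Gi^2}{G(x)},\qquad
U=\frac{B_x(\eps\odot d)}{G(x)},\qquad Z=U-D,\qquad\mu=\frac2\delta-1.
\]
The number $\theta$ is not random, and $\theta\in[0,1]$ by
Lemma~\ref{lem:basic}\ref{l:L}. Moreover, $0\le U\le LD/2$ and $D\le2L\theta$.
By S1 and \eqref{eq:steps}, $\EE U\le(\delta/2)\EE D$. Together with \eqref{eq:model},
this gives
\begin{equation}\label{eq:Z}
0\le\frac{G(x^+)}{G(x)}\le1+Z,\qquad\EE[Z+\mu U]\le0.
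\end{equation}
Set $\beta=q-1>0$, $K=L(L-2)$, and
\[
\phi(z)=\int_0^1(1+tz)^\beta\,dt\qquad(z\ge-1).
\]
The function $\phi$ is increasing and $(1+z)^q=1+qz\phi(z)$. Since $1+K=(L-1)^2$,
equation \eqref{eq:kappa} reads
\begin{equation}\label{eq:phiK}
\phi(K)=1+\frac{\mu L}{L-2}.
\end{equation}
In view of \eqref{eq:Z}, it is enough to prove that, for every value of $\eps$,
\begin{equation}\label{eq:pointwise}
Z\phi(Z)\le\frac{\phi(\theta K)}{\phi(K)}\,(Z+\mu U).
\end{equation}
Suppose that $Z\ge0$. From $D\ge2U/L$ we get $Z\le(1-2/L)U$, so $Z+\mu U\ge\phi(K)Z$ by
\eqref{eq:phiK}. Also $Z\le(L/2-1)D\le\theta K$, so $\phi(Z)\le\phi(\theta K)$. This
proves \eqref{eq:pointwise} when $Z\ge0$. The case $Z<0$, which is the only place where
$L\ge30$ is used, is proved in Appendix~\ref{sec:app}.
\end{proof}

We can now state the general upper bound. It applies to every problem satisfying QG,
since one may take $L=\max\{30,\delta/\pp_{\min}\}$.

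\begin{theorem}\label{thm:upper}
Suppose that {\rm QG} holds and that \eqref{eq:L} holds with $L\ge30$. Then, for every
$s<\kappa_*(\delta,L)$ and $t\in[1,2]$,
\begin{equation}\label{eq:upper}
\EE[F(x^n)]-F_*=O(n^{1-s}),\qquad\EE[\dist^t(x^n,S_*)]=O(n^{t-s}).
\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{p:moment} and Fact~\ref{f:mart}\ref{f:ville} give
$\PP(\sup_nG_n>u)\le(G_0/u)^{\kappa_*/2}$ for all $u>0$. Hence $\sup_nG_n\in L^{s'/2}$
whenever $\max\{2,s\}<s'<\kappa_*$, and Theorem~\ref{thm:principle}\ref{pr:ii} applies
with $s'$.
\end{proof}

\begin{remark}\label{rmk:as}
Under QG almost every run converges linearly, with random constants. Indeed, let $R>0$
and $\Omega_{n,R}=\{\max_{k\le n}V_k\le R\}$. By \eqref{eq:V} and
Lemma~\ref{lem:basic}\ref{l:growth}, $\EE[V_n\mathbf 1_{\Omega_{n,R}}]\le\rho_R^nV_0$ for
some $\rho_R\in\left]0,1\right[$. So $\sum_n\rho_R^{-n/2}V_n<+\infty$ a.s.\ on
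$\{\sup_kV_k\le R\}$, and this event has probability at least $1-V_0/R$.
\end{remark}

\subsection{Linear convergence for Lipschitz objectives}

Polynomial rates can only occur when the steps are unbounded.

\begin{proposition}\label{p:lipschitz}
Suppose that {\rm QG} holds and that $F$ is Lipschitz continuous on $\dom F$. Then
$\EE[F(x^n)]-F_*$ and $\EE[\dist^2(x^n,S_*)]$ converge linearly to zero.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}\ref{l:L}, $\norm{d(x)}^2\le C\norm{d(x)}$ and
$\norm{d(x)}^2\le CG(x)$. Hence $\norm{d(x^n)}^2\le Cv_n$, where $v_n=\min\{1,V_n\}$.
Set $Y_n=\sqrt{1+V_n}$. Since $\abs{V_{n+1}-V_n}\le CY_n\norm{d(x^n)}$, we have
$\abs{Y_{n+1}-Y_n}^2\le Cv_n$. By concavity, \eqref{eq:V}, and
Lemma~\ref{lem:basic}\ref{l:growth},
\[
\EE_nY_{n+1}-Y_n\le-G_n/Y_n\le-cv_n.
\]
Since $e^u\le1+u+u^2$ for $\abs u\le1$, there exist small
$\alpha,c'\in\left]0,1\right[$ such that
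$\EE_ne^{\alpha Y_{n+1}}\le(1-c'v_n)e^{\alpha Y_n}$. The variable
$\Phi_n=e^{\alpha Y_n}-e^\alpha$ satisfies
$\alpha^2V_n/2\le\Phi_n\le v_ne^{\alpha Y_n}$. Therefore
$\EE\Phi_{n+1}\le(1-c')\EE\Phi_n$, and $\EE V_n\to0$ linearly.
\end{proof}

\section{The Lasso problem}\label{sec:lasso}

Let $A\in\R^{p\times m}$ be nonzero, with columns $a^1,\dots,a^m$ and range $\RR$. Let
$b\in\R^p$ and $\lambda>0$. We consider \eqref{eq:problem} with $H_i=\R$ and
\begin{equation}\label{eq:lasso}
f(x)=\tfrac12\norm{Ax-b}^2,\qquad h(x)=\lambda\norm x_1.
\end{equation}
The symmetric matrices
\[
M_n=\mathrm{Id}-A\diag(\eps^n)\Gamma A^\top
\]
leave $\RR$ invariant, and we regard them as operators on $\RR$. Let $\mathcal M$ be the
finite set of values that $M_0$ takes with positive probability. We set
$\Pi_0=\mathrm{Id}$, $\Pi_n=M_{n-1}\cdots M_0$, and
\[
\varrho=\max_{M\in\mathcal M}\norm M,\qquad
\Lambda(s)=\lim_{n\to+\infty}\frac1n\log\EE\norm{\Pi_n}^s\quad(s>0).
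\]
By submultiplicativity, the limit exists and equals the infimum over $n\ge1$. For the
lower bound we need two nondegeneracy conditions:
\begin{enumerate}[{\rm N1}]
\item every column of $A$ is a linear combination of the other columns;
\item the values that $\eps$ takes with positive probability span $\R^m$.
\end{enumerate}
Condition N1 holds for almost every matrix with $p<m$. Condition N2 holds for the
$\tau$-nice sampling, which selects $\tau$ coordinates uniformly at random, whenever
$\tau<m$.

\begin{theorem}\label{thm:lasso}
Consider Algorithm~\ref{algo} on problem \eqref{eq:lasso}, under {\rm S1} and
\eqref{eq:steps}. The following hold.
\begin{enumerate}[{\rm(i)}]
\item\label{la:i} We have $\varrho\le1$ if and only if {\rm S2} holds with the parameters
$2/\gamma_i$. In this case $\EE[F(x^n)]-F_*\to0$ linearly, for all $b$, $\lambda$, and
$x^0$.
\item\label{la:ii} Suppose that $\varrho>1$. Then $\Lambda$ has exactly one zero $\kappa$
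in $\left]2,+\infty\right[$, and \eqref{eq:upper} holds for every $s<\kappa$ and
$t\in[1,2]$, for all $b$, $\lambda$, and $x^0$.
\item\label{la:iii} Suppose that $\varrho>1$ and that {\rm N1} and {\rm N2} hold. There
exist an orthogonal projector $P_0$ onto a nonzero subspace of $\RR$ and a constant $C_0$,
both independent of $b$, $\lambda$, and $x^0$, with the following property. If
\begin{equation}\label{eq:start}
\norm{P_0(Ax^0-b)}\ge C_0\lambda,
\end{equation}
then, for every $t\in[1,2]$,
\[
\EE[F(x^n)]-F_*=n^{1-\kappa+o(1)},\qquad\EE[\dist^t(x^n,S_*)]=n^{t-\kappa+o(1)}.
\]
\end{enumerate}
\end{theorem}

For given $b$ and $\lambda$, condition \eqref{eq:start} is met by some $x^0$. For $x^0=0$,
it is met by every $b$ outside a proper subspace, once $\lambda$ is small enough.

The idea of the lower bound is as follows. With probability about $n^{-\kappa}$, the
residual grows to size $n$ within $O(\log n)$ steps. One more step displaces the iterate
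by a comparable amount along $\ker A$. In those directions the mean motion is due only to
the $\ell^1$ term and has bounded speed, so the displacement is still present at time $n$.

Projecting $b$ onto $\RR$ changes neither $G$, nor the iterates, nor \eqref{eq:start}.
We therefore assume that $b\in\RR$ and set $r^n=Ax^n-b\in\RR$. By the definition of soft
thresholding, there is $u^n\in[-1,1]^m$, determined by $x^n$, such that
\begin{equation}\label{eq:rec}
x^{n+1}=x^n-\diag(\eps^n)\Gamma(A^\top r^n+\lambda u^n),\qquad\text{so that}\qquad
\norm{r^{n+1}-M_nr^n}\le C_A\lambda,
\end{equation}
where $C_A=\sum_i\gamma_i\norm{a^i}$.

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
\ref{la:i}: Here $B_x(v)=\norm{Av}^2/2$. Both conditions state that
$\norm{A\diag(\eps)\Gamma^{1/2}}^2\le2$ a.s. The rate follows from
Lemma~\ref{lem:basic}\ref{l:S2}.

\ref{la:ii}: Condition S1 with $v=\Gamma A^\top r$ gives, for $r\in\RR$,
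\[
\EE\norm{M_0r}^2\le\norm r^2-(2-\delta)\sum_{i=1}^m\pp_i\gamma_i\ip{a^i,r}^2
\le(1-c)\norm r^2.
\]
Hence $\Lambda(2)<0$. Choose $M\in\mathcal M$ with $\norm M=\varrho$. By symmetry
$\norm{M^n}=\varrho^n$, so
\[
\log\PP(M_0=M)+s\log\varrho\le\Lambda(s)\le s\log\varrho.
\]
Moreover, $\Lambda$ is convex by H\"older's inequality. It therefore has exactly one zero
$\kappa>2$, is negative on $\left[2,\kappa\right[$, and is positive on
$\left]\kappa,+\infty\right[$.

Fix $s\in\left]2,\kappa\right[$. The formula
$\abs r_s=(\sum_{k\ge0}\EE\norm{\Pi_kr}^s)^{1/s}$ defines a norm on $\RR$, and
$\EE\abs{M_0r}_s^s=\abs r_s^s-\norm r^s\le(1-c)\abs r_s^s$. We also have
$G_n\ge\norm{r^n}^2/2-F_*$. By \eqref{eq:rec} and Minkowski's inequality, there exist
$\rho\in\left]0,1\right[$ and $R_1,R_2>0$ such that
\begin{align*}
\abs{r^n}_s>R_1\ &\Rightarrow\ \EE_n\abs{r^{n+1}}_s^s\le\rho\abs{r^n}_s^s
\ \text{ and }\ G_n\ge1,\\
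\abs{r^n}_s\le R_1\ &\Rightarrow\ \abs{r^{n+1}}_s\le R_2.
\end{align*}
Thus $\zeta_n=(\abs{r^n}_s^s-R_2^s)_+$ satisfies
$\EE_n\zeta_{n+1}\le\rho\zeta_n+R_2^sG_n$. Since $\sum_n\EE G_n<+\infty$ by \eqref{eq:V},
we get $\sum_n\EE\zeta_n<+\infty$, and hence $\sup_n\norm{r^n}\in L^s$.

Let $g_N=\norm{\max_{n\le N}G_n}_{L^{s/2}}$. From
$G_n\le\norm{r^n}^2/2+\lambda\norm{x^n}_1$ and Theorem~\ref{thm:principle}\ref{pr:i} we
obtain $g_N\le C+C\sqrt{1+g_N}$. So $(g_N)_{N\in\N}$ is bounded and
$\sup_nG_n\in L^{s/2}$. As $s<\kappa$ is arbitrary, the claim follows from
Theorem~\ref{thm:principle}\ref{pr:ii}.

\ref{la:iii}: Only the lower bounds remain to be proved. The elements of $\mathcal M$ are
symmetric, so $\RR$ is an orthogonal sum of minimal nonzero $\mathcal M$-invariant
subspaces. The function $\Lambda$ is the maximum of the analogous functions of these
subspaces. Choose one of them, $\RR_0$, whose function $\Lambda_0$ vanishes at $\kappa$,
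and let $P_0$ be the orthogonal projector onto $\RR_0$. It commutes with every
$M\in\mathcal M$. Some $M\in\mathcal M$ is nonzero on $\RR_0$, so $\Lambda_0$ is finite and
convex, as above. Since $\Lambda_0(2)<0$, we have $\Lambda_0(s)>0$ for $s>\kappa$. Fix
such an $s$.

\emph{Step 1: growth from every direction.}
Let $\mathcal Q$ be the set of products of at most $\dim\RR_0$ elements of $\mathcal M$,
including the empty product. If $r\in\RR_0\setminus\{0\}$, minimality implies that the
vectors $Qr$, $Q\in\mathcal Q$, span $\RR_0$. By compactness,
$\sum_{Q\in\mathcal Q}\norm{TQr}^s\ge c\norm T^s\norm r^s$ for every $r\in\RR_0$ and every
linear operator $T$ on $\RR_0$. If $Q$ has $j$ factors and $n\ge\dim\RR_0$, then
\[
\EE\norm{\Pi_nr}^s\ge\PP(\Pi_j=Q)\,\EE\norm{\Pi_{n-j}Qr}^s
\ge\PP(\Pi_j=Q)\varrho^{-js}\,\EE\norm{\Pi_nQr}^s.
\]
Summing over $Q$ gives $\EE\norm{\Pi_nr}^s\ge ce^{n\Lambda_0(s)}\norm r^s$. We may
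therefore fix an integer $\ell\ge1$ such that
\begin{equation}\label{eq:growth}
(\forall\,r\in\RR_0)\qquad\EE\norm{\Pi_\ell r}^s\ge3^s\norm r^s.
\end{equation}

\emph{Step 2: the probability of a large residual.}
Set $z_k=\norm{P_0r^{k\ell}}$ and $E_s=\ell\varrho^\ell C_A$. By \eqref{eq:rec}, the
vector $P_0r^{(k+1)\ell}$ is within distance $E_s\lambda$ of
$M_{(k+1)\ell-1}\cdots M_{k\ell}P_0r^{k\ell}$. Hence \eqref{eq:growth} and Minkowski's
inequality give
\[
z_k\ge E_s\lambda\quad\Rightarrow\quad
\EE_{k\ell}[z_{k+1}^s]\ge2^sz_k^s\quad\text{and}\quad z_{k+1}\le(\varrho^\ell+1)z_k.
\]
Suppose that $z_0\ge2E_s\lambda$ and let $R>z_0$. Set
$J=\lceil\log_2(R/(E_s\lambda))\rceil$. Let $\sigma$ be the smaller of $J$ and the first
$k$ with $z_k\notin\left[E_s\lambda,R\right[$. The sequence $(2^{-k}z_k)^s$, stopped at
$\sigma$, is a submartingale. Its final value is at most $(E_s\lambda)^s$ if $z_\sigma<R$,
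and at most $((\varrho^\ell+1)R)^s$ otherwise. Therefore
\begin{equation}\label{eq:hit}
\PP\Big(\max_{k\le\ell J}\norm{P_0r^k}\ge R\Big)
\ge(2^s-1)\Big(\frac{E_s\lambda}{(\varrho^\ell+1)R}\Big)^s.
\end{equation}

Now set $C_0=2E_{\kappa+1}$ and assume only \eqref{eq:start}. By \eqref{eq:hit} with
exponent $\kappa+1$, there are an index $n_0$ and a point $\hat x$ with
$\PP(x^{n_0}=\hat x)>0$ and $\norm{P_0(A\hat x-b)}\ge2E_s\lambda$. We apply \eqref{eq:hit},
with exponent $s$, to the algorithm restarted at $\hat x$. Since $J=O(\log R)$, for every
$\vartheta>0$ there is $c>0$ such that
\begin{equation}\label{eq:hit2}
\PP\Big(\max_{k<n}\norm{r^k}\ge\vartheta n\Big)\ge cn^{-s}
\qquad\text{for all large }n.
\end{equation}

\emph{Step 3: the slow return.}
Let $P$ be the $W$-orthogonal projector onto $\ker A$ and set $y^k=Px^k$. We have
$\EE[\diag(\eps)\Gamma]=W^{-1}$ and $PW^{-1}A^\top=0$. Hence, by \eqref{eq:rec},
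\begin{equation}\label{eq:drift}
\norm{\EE_ky^{k+1}-y^k}\le C\lambda.
\end{equation}
The seminorm $r\mapsto\EE\norm{P\diag(\eps)\Gamma A^\top r}$ is a norm on $\RR$. Indeed, if
it vanishes at $r$, then $\sum_i\eps_iv_i\ip{a^i,r}/\pp_i=0$ a.s.\ for every $v\in\ker A$.
By N2, $v_i\ip{a^i,r}=0$ for every $i$ and every $v\in\ker A$. By N1, $A^\top r=0$, so
$r=0$. It now follows from \eqref{eq:rec} and \eqref{eq:drift} that
\[
2\,\EE_k\norm{y^{k+1}}\ge\EE_k\norm{y^{k+1}-\EE_ky^{k+1}}\ge c\norm{r^k}-C\lambda.
\]
For $k<n$, Jensen's inequality and \eqref{eq:drift} then give
\[
\norm P\,\EE_k\norm{x^n}\ge\EE_k\norm{\EE_{k+1}y^n}
\ge\EE_k\norm{y^{k+1}}-C\lambda n\ge c\norm{r^k}-C\lambda n.
\]
The set $S_*$ is bounded and $G(x)\ge\lambda\norm x-F_*$. So we can fix $\vartheta$ such
that, whenever $k<n$ and $\norm{r^k}\ge\vartheta n$, both $\EE_kG_n$ and
$\EE_k[\dist(x^n,S_*)]$ are at least $n$. Conditioning on the first such $k$, and using
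\eqref{eq:hit2} and Jensen's inequality, we obtain for all large $n$
\[
\EE G_n\ge cn^{1-s},\qquad\EE[\dist^t(x^n,S_*)]\ge cn^{t-s}.
\]
Since $s>\kappa$ is arbitrary, the proof is complete.
\end{proof}

\begin{example}[The $\tau$-nice sampling]\label{ex:nice}
If each row of $A$ has at most $\eta$ nonzero entries and no column is zero, S1 holds with
$\nu_i=\beta_1\norm{a^i}^2$, where $\beta_1=1+(\eta-1)(\tau-1)/(m-1)$
\cite{Ric16}, \cite[Section~5.1]{Sal22}. Take $\gamma_i=\delta/\nu_i$, $m=12$, $\tau=3$,
and let $A$ have four rows with disjoint supports of size $\eta=3$. Then N1 and N2 hold
and $\beta_1=15/11$. Each $M_n$ is diagonal, with entries $1-gN_j$, where $g=11\delta/15$
and $N_j$ counts the selected coordinates in row $j$. The variable $N_j$ equals $0,1,2,3$
with probabilities $84/220$, $108/220$, $27/220$, $1/220$. Thus $\varrho>1$ exactly when
$\delta>10/11$, and then $\kappa$ solves
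\[
108\abs{1-g}^\kappa+27\abs{1-2g}^\kappa+\abs{1-3g}^\kappa=136.
\]
For $\delta=1$, $1.5$, $1.9$ one finds $\kappa\approx26.9$, $5.07$, $2.40$. In particular,
linear convergence in expectation fails already for the classical stepsizes
$\gamma_i=1/\nu_i$.
\end{example}

\section{Optimality of the general bound}\label{sec:sharp}

The extremal examples update one coordinate most of the time and all coordinates
occasionally.

\begin{theorem}\label{thm:sharp}
Let $\delta\in\left]0,2\right[$, $L>2$, and $s>\kappa_*(\delta,L)$. There exist a Lasso
problem with one equation and a unique solution, a sampling, and stepsizes satisfying
{\rm S1}, \eqref{eq:steps}, and \eqref{eq:L}, such that, for $x^0=0$,
\[
n^{s-1}\big(\EE[F(x^n)]-F_*\big)\to+\infty.
\]
\end{theorem}

\begin{proof}
Let $m$ be so large that $g:=L/m<\min\{1,\delta\}$. Take $A=(1,2,\dots,m)$, $b=1$, and
$\gamma_i=g/i^2$. For a given value of $Ax$, the $\ell^1$ norm is minimized only by using
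the last coordinate, so the solution is unique. The Cauchy--Schwarz inequality gives
\eqref{eq:L}.

Define $\pi\in\left]0,1\right[$ by
\begin{equation}\label{eq:pi}
\pi L(L-\delta)=(1-\pi)g(\delta-g).
\end{equation}
With probability $\pi$ the sampling selects all coordinates. Otherwise it selects one
coordinate uniformly at random. Let $N=\sum_i\eps_i$. Then $\pp_i=\EE N/m$ and
\[
\EE\big[(A(\eps\odot v))^2\big]\le\Big(\pi m+\frac{1-\pi}m\Big)\sum_{i=1}^mi^2v_i^2
=\frac{\EE N^2}m\sum_{i=1}^mi^2v_i^2.
\]
So S1 holds with $\nu_i=i^2\,\EE N^2/\EE N$, the value given in \cite[Section~3.2]{Sal22}
for doubly uniform samplings. Equation \eqref{eq:pi} says that $\EE[gN(gN-\delta)]=0$,
that is, $\gamma_i\nu_i=\delta$.

Conditions N1 and N2 hold. The operator $M_0$ is a scalar with the law of $1-gN$, so
$\varrho=L-1>1$ and $\Lambda(s)=\log\big(\pi(L-1)^s+(1-\pi)(1-g)^s\big)$. By
\eqref{eq:pi}, $\Lambda(s)>0$ if and only if
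\begin{equation}\label{eq:sign}
\frac{(L-1)^s-1}{L(L-\delta)}>\frac{1-(1-g)^s}{g(\delta-g)}.
\end{equation}
The left hand side exceeds $s/\delta$, because $s>\kappa_*$. The right hand side tends to
$s/\delta$ as $m\to+\infty$. Hence $\kappa<s$ for large $m$. For such an $m$ and small
$\lambda$, the claim follows from Theorem~\ref{thm:lasso}\ref{la:iii}.
\end{proof}

The same examples give the asymptotically sharp dependence on the sampling probabilities.

\begin{corollary}\label{cor:p}
Fix $\delta\in\left]0,2\right[$. For an integer $k\ge1$, let $\alpha_k$ be the supremum of
all $\alpha$ such that $\EE[F(x^n)]-F_*=O(n^{-\alpha})$ for every instance satisfying
{\rm H1--H3}, {\rm S1}, \eqref{eq:steps}, {\rm QG}, and $\pp_{\min}\ge1/k$. Then
\[
\alpha_k=1+(1+o(1))\,\frac{\log(2/\delta)}{\log k}\qquad(k\to+\infty).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:kappa}, $(L-1)^{\kappa_*}\ge1+2L(L-\delta)/\delta\ge(2/\delta)(L-1)^2$. For
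$k\ge15$, Theorem~\ref{thm:upper} with $L=2k$ thus gives
$\alpha_k\ge1+\log(2/\delta)/\log(2k-1)$.

Conversely, use the preceding construction with $m=k$ and $L=k/\log k$. It has
$\pp_i\ge1/k$ and $g=1/\log k$. Let $a>\log(2/\delta)$ and $s=2+a/\log k$. The two sides of
\eqref{eq:sign} tend to $e^a$ and $2/\delta$. Hence, for large $k$, we have $\kappa<s$ and
$\alpha_k\le1+a/\log k$.
\end{proof}

\paragraph{Discussion.}
\begin{description}[leftmargin=0cm,font=\normalfont\itshape]
\item[What a local error bound is worth.]
For $L\ge30$, Theorems~\ref{thm:upper} and~\ref{thm:sharp} show that the worst case decay
exponent is exactly $\kappa_*(\delta,L)-1$. For $\delta=1$ it is about $1.25$ when $L=30$
and about $1.17$ when $L=100$. By Corollary~\ref{cor:p}, the rate $o(1/n)$ of \cite{Sal22}
cannot be replaced by $O(n^{-\alpha})$ for any universal $\alpha>1$, even for the Lasso and
even if $\delta$ is fixed at a small value.

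\item[Restoring the linear rate.]
For the Lasso, one can avoid both the short steps of S2 and the monotonicity test. It is
enough to add to $h$ the indicator function of the box
$\{x:\norm x_\infty\le F(x^0)/\lambda\}$, which contains $x^0$ and $S_*$. The algorithm then
clips each updated coordinate, and Proposition~\ref{p:lipschitz} applies.

\item[Scope of the results.]
The rates are determined up to factors $n^{o(1)}$. For $L\le2$ the rate is linear by
Lemma~\ref{lem:basic}\ref{l:S2}. For $2<L<30$ we only show that the worst case exponent
lies between $\kappa_*(\delta,30)-1$ and $\kappa_*(\delta,L)-1$. The samplings of
Theorem~\ref{thm:sharp} are not $\tau$-nice, and we do not determine the worst case over
$\tau$-nice samplings. Finally, by Remark~\ref{rmk:as} the lower bounds come from rare
runs, so they are consistent with the linear convergence observed in
\cite[Section~6]{Sal22}.
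\end{description}

\appendix

\section{Additional proofs}\label{sec:app}

\begin{proof}[Proof of \eqref{eq:pointwise} when $Z<0$]
We keep the notation of Proposition~\ref{p:moment}. By \eqref{eq:Z},
$w:=-Z\in\left]0,1\right]$. Set
\[
u=\frac Uw,\qquad y=\frac w{2-w}\in\left]0,1\right],\qquad\xi=0.99\,(1-\theta).
\]
We have to show that
\begin{equation}\label{eq:goal}
\phi(-w)\ge\frac{\phi(\theta K)}{\phi(K)}\,(1-\mu u).
\end{equation}

\emph{Step 1: elimination of the exponent.}
Note that $K\ge840$. By Jensen's inequality and the bound $-\log(1-w)\ge2w/(2-w)$,
\[
\frac1\beta\log\phi(-w)\ge\int_0^1\log(1-tw)\,dt=-1-\frac{1-w}w\log(1-w)\ge-y,
\]
where $0\log0=0$.

Next, let $\chi(t)=tK/(1+tK)$, so that $\int_0^1\chi=1-\log(1+K)/K\ge0.99$. We have
\[
(1+tK)^\beta=(1+t\theta K)^\beta\,\big(1-(1-\theta)\chi(t)\big)^{-\beta},
\]
and both factors on the right are nondecreasing in $t$. Chebyshev's integral inequality,
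followed by Jensen's inequality, gives
\[
\frac{\phi(K)}{\phi(\theta K)}\ge\int_0^1\big(1-(1-\theta)\chi(t)\big)^{-\beta}dt
\ge(1-\xi)^{-\beta}\ge e^{\beta(\xi+\xi^2/2)}.
\]
Finally, by \eqref{eq:phiK},
\[
\mu=\Big(1-\frac2L\Big)(\phi(K)-1)\ge\frac{14}{15}\,\beta\int_0^1\log(tK)\,dt
=\frac{14}{15}\,\beta(\log K-1)\ge5\beta,
\]
so that $1-\mu u\le e^{-5\beta u}$. By these three estimates, \eqref{eq:goal} follows from
\begin{equation}\label{eq:goal2}
y\le\xi+\xi^2/2+5u.
\end{equation}

\emph{Step 2: a constraint on $\theta$, $w$, and $u$.}
The function $B_x$ is nonnegative and $L$-smooth in $\norm\cdot_\Gi$. In that metric its
gradient therefore has norm at most $\sqrt{2LB_x}$, and the descent lemma gives
\[
B_x(v+v')\le\big(\sqrt{B_x(v)}+\sqrt{L/2}\,\norm{v'}_\Gi\big)^2.
\]
Let $\alpha=0.96\le1-1/L$ and $\omega=\alpha w$. By convexity,
$B_x(\alpha\,\eps\odot d)\le\alpha UG(x)=\omega uG(x)$. For $t\in[0,1]$ we may use
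\eqref{eq:model} with $v=\alpha\,\eps\odot d+(t/L)d$. After division by $G(x)$, this gives
\[
0\le1-\alpha D-2t\theta+\big(\sqrt{\omega u}+t\sqrt\theta\big)^2
=1-\omega-2t\sqrt\theta\big(\sqrt\theta-\sqrt{\omega u}\big)+t^2\theta.
\]
If $\theta>\omega u$, choosing $t\sqrt\theta=\sqrt\theta-\sqrt{\omega u}$ yields
$\sqrt\theta\le\sqrt{1-\omega}+\sqrt{\omega u}$. If $\theta\le\omega u$, this inequality is
trivial. The Cauchy--Schwarz inequality with weights $1-2\omega/5$ and $2\omega/5$ now
gives
\[
\theta\le\frac{1-\omega}{1-2\omega/5}+\frac52u,\qquad\text{that is,}\qquad
1-\theta+\frac52u\ge\frac{3\omega}{5-2\omega}=\frac{5.76\,y}{5+1.16\,y},
\]
where we used $w=2y/(1+y)$.

\emph{Step 3: conclusion.}
Set $\zeta=5.7y/(5+1.2y)\in[0.9y,1]$. Multiplying the last inequality by $0.99$, we get
$\zeta\le\xi+5u/2$. The function $t\mapsto t+t^2/2$ is increasing and $2$-Lipschitz on
$[0,1]$. Therefore
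\[
\xi+\frac{\xi^2}2+5u\ge\zeta+\frac{\zeta^2}2
\ge y\,\frac{5.7\,(1+0.45y)}{5+1.2y}\ge y,
\]
which is \eqref{eq:goal2}.
\end{proof}

\begin{proof}[Proof of Fact~\ref{f:mart}\ref{f:garsia}]
Let $\Sigma_n=\sum_{k\le n}a_k$ and $\Sigma_{-1}=0$. By convexity and summation by parts,
\[
\Sigma_N^q\le q\sum_{n\le N}a_n\Sigma_n^{q-1}
=q\sum_{n\le N}\big(\Sigma_n^{q-1}-\Sigma_{n-1}^{q-1}\big)\sum_{k=n}^Na_k.
\]
Since $\EE_n\sum_{k=n}^Na_k\le X_n$, we get
$\EE\Sigma_N^q\le q\,\EE[\Sigma_N^{q-1}\max_{n\le N}X_n]$. All these variables take
finitely many values, and H\"older's inequality gives the claim.
\end{proof}

\end{document}
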